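# A necessary and sufficient condition for uniqueness in the Bellman equation of locally controllable exit time problems with continuous dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider undiscounted exit time problems whose dynamics is only continuous. We assume a standard convexity condition, a positive Lagrangian, a growth bound, and small time local controllability. The value function is then the least continuous viscosity solution of the Bellman equation satisfying the usual side conditions, and we represent the supremum of all such solutions by a game. This gives a necessary and sufficient condition for uniqueness. It removes the Lipschitz envelope hypothesis from a theorem of Malisoff and replaces his coercive transience hypothesis by the weakest possible one. For dynamics that vanish on their singular set, the condition says that, for each Hausdorff gauge, some nearly optimal trajectories meet that set in sets of small content. Under the same growth and controllability assumptions, we prove uniqueness for the eikonal equation $c(x)|Dv|=1$ whenever the speed $c\ge0$ is continuous and subanalytic. We also show that uniqueness for the Reflected Brachystochrone Problem is destroyed by arbitrarily small continuous perturbations of the speed that preserve its zero set.

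## 1. Introduction

This paper determines when the value function of a locally controllable exit time problem is singled out by its Hamilton–Jacobi–Bellman equation (HJBE), without assuming that a control determines its trajectory. Our starting point is Theorem 2.1 of Malisoff [11]. Besides convexity, controllability and a positive lower bound on the Lagrangian, that theorem has two structural hypotheses. The dynamics must be a *Lipschitz upper envelope*, which means that it has Lipschitz approximations obeying several order conditions. It must also be *coercively transient*, which means that an initial piece of every trajectory can be replaced, at no extra cost, by an arc that immediately enters the region where the dynamics is Lipschitz. The main application in [11] is to Sussmann's Reflected Brachystochrone Problem (RBP), where transience is verified using the known optimal cycloids.

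We show that the approximations are not needed, and we replace coercive transience by a condition that is necessary as well as sufficient. When the condition fails there is a continuum of solutions, and we identify their lower and upper envelopes.

For Lipschitz dynamics the uniqueness theory is extensive (cf. [1]), and it covers vanishing Lagrangians (cf. [12, 14, 18]). Outside that setting, extremal solutions are known for dynamics that jump across a hyperplane [2], an example of nonuniqueness of semicontinuous solutions is given in [13], and singular eikonal equations are well posed for the different notion of Monge solution [10]. We know of no earlier necessary and sufficient condition in the setting of [11]. Some condition is certainly needed. Let $\mathcal C$ be the middle thirds Cantor set, let $F$ be the Cantor function, extended by constants to $\mathbb R$, and let $c(x)=\operatorname{dist}(x,\mathcal C)^{1/4}$. The minimal time to reach $0$ for $\dot x=c(x)a$, $|a|\le1$, is $v(x)=|\int_0^x ds/c(s)|$. Every function $v+kF$ with $k\ge0$ solves $c|w'|=1$ off the origin, because at nonzero points of $\mathcal C$ the speed vanishes and the subdifferential is empty.

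Several of our tools are borrowed. Minimality of the value function is proved by the usual invariance method (cf. [7, 19]). The formula by which we turn subsolutions into solutions is the one appearing in maximum cost problems [3] and in Soravia's optimality principles [18]. Paths that cross an exceptional set countably often are used in removability problems by Leobacher and Steinicke [9] and by Ntalampekos [16], who also constructs continuous competitors subject to a Lipschitz bound in a second metric. The example in Section 6.1 adapts the distinction between regular and singular sliding from [2].

Section 2 contains the definitions and the two main theorems. Section 3 collects the lemmas, and Section 4 proves the theorems. Section 5 treats degenerate eikonal equations, where no knowledge of the optimal trajectories is required. Section 6 discusses sliding along the singular set and vanishing Lagrangians. The appendix proves a geometric fact about subanalytic functions.

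## 2. Notation, definitions, and statement of main results

Let $A$ be a nonempty compact metric space, let $f:\mathbb R^N\times A\to\mathbb R^N$ and $\ell:\mathbb R^N\times A\to[0,\infty)$ be continuous, and let $\mathcal T\subseteq\mathbb R^N$ be closed and nonempty. A *trajectory* is a locally absolutely continuous curve $\phi$, together with a Borel control $\alpha$, such that $\dot\phi=f(\phi,\alpha)$ a.e. We set
$$J(\phi,t)=\int_0^t\ell(\phi(s),\alpha(s))\,ds,$$
and we write $J(\phi)$ for the total cost and $\operatorname{Trace}\phi$ for the image of $\phi$.

Let $\operatorname{Traj}(x)$ be the set of trajectories $\phi:[0,\tau]\to\mathbb R^N$ that start at $x$ and first meet $\mathcal T$ at their final time $\tau=\tau(\phi)$. The value function and the controllable set are
$$v(x)=\inf\{J(\phi):\phi\in\operatorname{Traj}(x)\},\qquad \mathcal R=\{v<\infty\}.$$
Members of $\operatorname{Traj}(x)$ stay in $\mathcal R$. We denote by $T(y,z)$ the infimum of the durations of trajectories from $y$ to $z$. Except in Section 6.2, we assume the following.

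- **(A1)** The set $\mathcal E(x)=\{(f(x,a),r):a\in A,\ r\ge\ell(x,a)\}$ is convex for every $x$.
- **(A2)** $\ell>0$ everywhere, and $|f(x,a)|\le C_0(1+|x|)\,\ell(x,a)$ on $\mathcal R\times A$ for some constant $C_0$.
- **(A3)** $\mathcal R$ is open, and $T(y,z)\to0$ as $(y,z)\to(x,x)$, for every $x\in\mathcal R$.

The HJBE is
$$H(x,Dw(x))=0\ \text{ on }\mathcal R\setminus\mathcal T,\qquad H(x,p)=\max_{a\in A}\{-f(x,a)\cdot p-\ell(x,a)\},\tag{2.1}$$
and the side conditions are those of [11]:

- **(SC)** $w$ is bounded below, $w=0$ on $\mathcal T$, and $w(x)\to+\infty$ as $x$ tends to any point of $\partial\mathcal R$.

**Definition 2.1.** A function $w\in C(\mathcal R)$ is a *subsolution* of (2.1) if $H(x,p)\le0$ for all $x\in\mathcal R\setminus\mathcal T$ and all $p$ in the superdifferential $D^+w(x)$. It is a *supersolution* if $H(x,p)\ge0$ for all such $x$ and all $p$ in the subdifferential $D^-w(x)$. It is a *solution* if it is both. We denote by $\mathcal S$ the set of solutions satisfying (SC), and by $\mathcal U$ the set of nonnegative subsolutions that vanish on $\mathcal T$.

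A *gauge* is a continuous, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Definition 2.2.** Fix a gauge $\omega$ and consider the following game. At a position $y\in\mathcal R\setminus\mathcal T$, the controller makes one of two moves.

1. *A run.* The controller names $a\in A$ and $t>0$ such that all solutions of $\dot\phi=f(\phi,a)$, $\phi(0)=y$, remain in a fixed compact subset of $\mathcal R\setminus\mathcal T$ during $[0,t]$. An opponent selects one of these solutions. The new position is $\phi(t)$ and the cost is $J(\phi,t)$.
2. *A jump.* The controller moves to any $z\in\mathcal R$ at cost $\omega(|z-y|)$.

A play ends when it reaches $\mathcal T$, and a play with infinitely many moves costs $+\infty$. A strategy assigns a move to each finite history. Let $V_\omega(x)$ be the infimum over strategies of the supremum of the costs of the resulting plays from $x$, with $V_\omega=0$ on $\mathcal T$. Set $V=\sup_\omega V_\omega$. We call the problem *robust* if $V_\omega\le v$ for every gauge $\omega$.

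Thus robustness means that the optimal cost can be approached whichever solutions of the differential equation occur, with the help of finitely many corrections, however steeply small corrections are priced.

To obtain a criterion in terms of single trajectories, we localize the usual structure condition of viscosity theory (cf. [8]).

**Definition 2.3.** A point $x$ is *regular* if $\limsup_n H(y_n,p_n)\le0$ whenever
$$y_n,z_n\to x,\quad p_n=k_n(z_n-y_n),\quad k_n>0,\quad k_n|z_n-y_n|^2\to0,\quad H(z_n,p_n)\le0.$$
The *singular set* $Z$ is the closure of the set of points that are not regular.

Either of the following conditions implies $x\notin Z$.

- **(R1)** Near $x$ we have $f(y,a)=c(y)g(y,a)$, where $c>0$ is continuous and $(g(z,a)-g(y,a))\cdot(z-y)\le L|z-y|^2$. In particular, this holds if $f$ is Lipschitz in the state near $x$.
- **(R2)** The origin is an interior point of $f(x,A)$.

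Indeed, under (R1),
$$-f(y_n,a)\cdot p_n\le \frac{c(y_n)}{c(z_n)}\,\ell(z_n,a)+c(y_n)Lk_n|z_n-y_n|^2 .$$
Under (R2), $H$ is coercive in $p$ uniformly near $x$, so the $p_n$ are bounded and the continuity of $H$ applies. Both arguments work at all points near $x$.

For a gauge $h$, the Hausdorff content $\mathcal H^h_\infty(E)$ is the infimum of $\sum_i h(\operatorname{diam}E_i)$ over all countable covers $\{E_i\}$ of $E$.

**Definition 2.4.** The problem is *gauge transient* if, for every $x\in\mathcal R\setminus\mathcal T$, every gauge $h$ and every $\varepsilon>0$, there is a $\phi\in\operatorname{Traj}(x)$ with
$$J(\phi)\le v(x)+\varepsilon\qquad\text{and}\qquad\mathcal H^h_\infty(Z\cap\operatorname{Trace}\phi)\le\varepsilon .$$

Our main results are the following two theorems.

**Theorem 2.5.** *Assume (A1)–(A3).*

1. *The value function $v$ is the least element of $\mathcal S$.*
2. *For every $x\in\mathcal R$,*
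$$\sup_{w\in\mathcal S}w(x)=\sup_{u\in\mathcal U}u(x)=V(x),$$
*and every number in $[v(x),V(x))$ is the value at $x$ of some $w\in\mathcal S$.*
3. *The function $v$ is the unique solution of (2.1) satisfying (SC) if and only if the problem is robust. Otherwise there is a continuum of such solutions.*

**Theorem 2.6.** *Assume (A1)–(A3). If the problem is gauge transient, then $\mathcal S=\{v\}$. If $f=0$ on $Z\times A$, then $\mathcal S=\{v\}$ if and only if the problem is gauge transient.*

**Remark 2.7.** The first assertion of Theorem 2.6 contains [11, Th. 2.1]. The hypotheses there give (A1), (A3) and $\inf\ell>0$. They also make every trajectory starting in $\mathcal R$ a trajectory of a fixed Lipschitz dynamics $f_1$. Hence $|f(x,a)|\le\max_b|f_1(x,b)|$ on $\mathcal R\times A$, and (A2) follows.

It remains to see that coercive transience implies gauge transience. Fix $\phi\in\operatorname{Traj}(x)$ and a gauge $h$. Let $G$ be the set of times $t$ such that, for every $\eta>0$, some trajectory from $x$ to $\phi(t)$ costs at most $J(\phi,t)$ and meets $Z$ in a set of content less than $\eta$. Then $0\in G$. Appending a short piece of $\phi$ shows that $\bar t=\sup G$ belongs to $G$. If $\bar t<\tau(\phi)$, coercive transience provides an arc from $\phi(\bar t)$ to some $\phi(t)$ with $t>\bar t$, which costs no more than the corresponding piece of $\phi$ and, by (R1), meets $Z$ at most in its initial point. This contradicts the definition of $\bar t$. So $\tau(\phi)\in G$. Now take $\phi$ nearly optimal, and stop the resulting trajectories when they first meet $\mathcal T$.

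**Remark 2.8.** Countable sets have content zero for every gauge. Uniqueness therefore holds if nearly optimal trajectories can be chosen with traces meeting $Z$ in countable sets. The equivalence in Theorem 2.6 applies to every dynamics $f=c(x)g(x,a)$ with $c\ge0$ continuous and $g$ locally Lipschitz in $x$, uniformly in $a$, since then $Z\subseteq\{c=0\}$.

**Remark 2.9.** Passing to relaxed controls produces (A1) and does not change $H$. For nonconvex data, both theorems thus apply to the relaxed problem whenever that problem satisfies (A2) and (A3).

## 3. Main lemmas

Since $f$ and $\ell$ are locally bounded, trajectories of short duration that start in a compact set have uniformly small diameter and cost. So (A3) and compactness give the following property.

- **(LC)** For each compact $K\subset\mathcal R$ there are $r_0>0$ and a gauge $\sigma$ such that, for all $y,z\in K$ with $|y-z|\le r_0$, some trajectory in $\mathcal R$ from $y$ to $z$ has cost and diameter at most $\sigma(|y-z|)$.

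**Lemma 3.1.** *The function $v:\mathbb R^N\to[0,\infty]$ is continuous, and the infimum defining $v(x)$ is attained for $x\in\mathcal R$. In particular, $v$ satisfies (SC).*

*Proof.* Along trajectories in $\mathcal R$, (A2) gives
$$\frac{d}{dt}\log(1+|\phi|)\le C_0\,\ell(\phi,\alpha).\tag{3.1}$$
Let $x_n\to x$, and let $\phi_n\in\operatorname{Traj}(x_n)$ satisfy $J(\phi_n)\to M<\infty$. By (3.1), the $\phi_n$ stay in a fixed ball. On that ball $f$ is bounded and $\ell$ has a positive minimum, so the durations are bounded. By (A1) and the Filippov–Cesari compactness theorem (cf. [6, Chaps. 8–9]), a subsequence converges to a trajectory from $x$ to $\mathcal T$ of cost at most $M$. This proves attainment and lower semicontinuity, and hence continuity at points outside $\mathcal R$. Continuity on the open set $\mathcal R$ follows from (LC). ∎

A *chain* is a finite succession of trajectories and jumps in $\mathcal R$, each starting where the previous one ends, with the last ending in $\mathcal T$. Its *$\omega$-cost* is the sum of the costs of its trajectories and of the numbers $\omega(r_i)$, where the $r_i$ are the lengths of its jumps.

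**Lemma 3.2.** *Given $x\in\mathcal R$ and $M>0$, there are a compact set $K\subset\mathcal R$ and a gauge $\omega_0$ such that every chain from $x$ of $\omega_0$-cost at most $M$ lies in $K$.*

*Proof.* If $\omega_0(r)\ge r$, then (3.1) confines these chains to the ball
$$B=\{y:\log(1+|y|)\le\log(1+|x|)+(C_0+1)M\}.$$
By Lemma 3.1, $\bar v=\min\{v,M+1\}$ is continuous on $\mathbb R^N$. Choose $\omega_0(r)\ge r$ to be a modulus of continuity for $\bar v$ on $B$. Along any piece of the chain, the decrease of $\bar v$ is at most the cost of that piece. Since $\bar v=0$ at the end, $\bar v\le M$ throughout. Take $K=B\cap\{v\le M\}$. ∎

We use the following weak decrease theorem [7, Chap. 4, Sect. 6]. Let $G$ be a bounded upper semicontinuous multifunction on $\mathbb R^n$ with nonempty compact convex values, let $W\in C(\mathbb R^n)$, and let $O$ be open. Suppose that $\min_{\xi\in G(y)}\xi\cdot p\le0$ for all $y\in O$ and $p\in D^-W(y)$. Then from each $y_0\in O$ there is a solution of $\dot y\in G(y)$ on $[0,\infty)$ that satisfies $W(y(t))\le W(y_0)$ until it leaves $O$.

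**Lemma 3.3.** *Let $\Omega$ be open and bounded with $\bar\Omega\subset\mathcal R\setminus\mathcal T$, and let $x\in\Omega$.*

1. *If $w$ is a supersolution, some trajectory from $x$ satisfies $J(\phi,t)+w(\phi(t))\le w(x)$.*
2. *If $u$ is a subsolution and $a\in A$, some trajectory from $x$ with constant control $a$ satisfies $u(x)\le J(\phi,t)+u(\phi(t))$.*

*In each case the inequality holds up to and including the exit time from $\Omega$, and for all $t\ge0$ if there is no exit.*

*Proof.* Apply the quoted theorem on $O=\Omega\times\mathbb R$. For the first assertion take $W(y,s)=w(y)+s$ and $G(y,s)=\mathcal E(y)\cap\{r\le M\}$, where $M$ bounds $\ell$ on a closed ball containing $\Omega$. Filippov's selection lemma supplies the control. For the second take $W(y,s)=-u(y)-s$ and $G(y,s)=\{(f(y,a),\ell(y,a))\}$. To obtain globally defined data, extend $w$ and $u$ continuously from $\bar\Omega$, and compose $G$ with the projection onto the ball. ∎

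**Lemma 3.4.** *Every supersolution $w$ satisfying (SC) obeys $w\ge v$.*

*Proof.* By (3.1) and the positivity of $\ell$, there are no traps, in the following sense.

- **(NT)** If a trajectory defined on $[0,t_*)$ has finite cost and the closure of its trace lies in $\mathcal R\setminus\mathcal T$, then it is bounded and $t_*<\infty$.

Let $x\in\mathcal R\setminus\mathcal T$. Exhaust $\mathcal R\setminus\mathcal T$ by bounded open sets $\Omega_n\ni x$ with $\bar\Omega_n\subset\Omega_{n+1}$. Apply Lemma 3.3 in $\Omega_1$, then in $\Omega_2$ from the exit point, and so on. We obtain $\phi:[0,t_*)\to\mathcal R\setminus\mathcal T$ with
$$J(\phi,t)+w(\phi(t))\le w(x),$$
where either $t_*=\infty$ or $\phi$ leaves every $\Omega_n$. Its cost is finite, since $w$ is bounded below. By (NT), some sequence $\phi(t_n)$ converges to a point of $\mathcal T\cup\partial\mathcal R$. The bound $w(\phi(t_n))\le w(x)$ excludes $\partial\mathcal R$. Therefore
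$$v(x)\le J(\phi,t_n)+v(\phi(t_n))\le w(x)-w(\phi(t_n))+v(\phi(t_n))\longrightarrow w(x).\qquad∎$$

The next lemma converts a failure of comparison into a failure of uniqueness. Local controllability is what makes the resulting solution continuous.

**Lemma 3.5.** *For $u\in\mathcal U$, define*
$$\hat u(x)=\inf_{\phi\in\operatorname{Traj}(x)}\ \max_{0\le t\le\tau(\phi)}\{J(\phi,t)+u(\phi(t))\}.$$
*Then $\hat u\in\mathcal S$ and $\hat u\ge\max\{u,v\}$.*

*Proof.* Taking $t=0$ and $t=\tau(\phi)$ gives the inequality. Also $\hat u$ is finite on $\mathcal R$ and vanishes on $\mathcal T$, so it satisfies (SC). For any trajectory $\psi:[0,s]\to\mathcal R$ from $y$ to $z$, concatenation, stopped on first meeting $\mathcal T$, gives
$$\hat u(y)\le\max\Big\{\max_{0\le t\le s}\big[J(\psi,t)+u(\psi(t))\big],\ J(\psi,s)+\hat u(z)\Big\}.\tag{3.2}$$

*Continuity.* Let $y,z\to x\in\mathcal R$, and take $\psi$ from (LC). The first entry in (3.2) is at most $u(z)+o(1)\le\hat u(z)+o(1)$. Hence $\hat u(y)\le\hat u(z)+o(1)$, and we can exchange $y$ and $z$.

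*The subsolution inequality.* Let $x\in\mathcal R\setminus\mathcal T$ and $p\in D^+\hat u(x)$. If $\hat u(x)=u(x)$, then $p\in D^+u(x)$ because $u\le\hat u$, so $H(x,p)\le0$. Otherwise let $\psi$ be any trajectory from $x$ with a constant control $a$. For small $s$, the first entry in (3.2) is less than $\hat u(x)$. Thus
$$0\le J(\psi,s)+\hat u(\psi(s))-\hat u(x)\le s\,[\ell(x,a)+p\cdot f(x,a)]+o(s).$$
As $a$ is arbitrary, $H(x,p)\le0$.

*The supersolution inequality.* Let $x\in\mathcal R\setminus\mathcal T$ and $p\in D^-\hat u(x)$. For small $s$, all members of $\operatorname{Traj}(x)$ last longer than $s$ and stay within $O(s)$ of $x$ on $[0,s]$. Choose one that realizes $\hat u(x)$ to within $s^2$. Its tail competes in the definition of $\hat u(\phi(s))$, so
$$s^2\ge J(\phi,s)+\hat u(\phi(s))-\hat u(x)\ge\int_0^s[\ell+p\cdot f](\phi,\alpha)\,dt-o(s)\ge-sH(x,p)-o(s).$$
Hence $H(x,p)\ge0$. ∎

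**Lemma 3.6.** *Let $u$ be a subsolution, and let $\phi:[0,s]\to\mathcal R$ be a trajectory that avoids $Z\cup\mathcal T$ on $(0,s)$. Then $u(\phi(0))\le J(\phi)+u(\phi(s))$.*

*Proof.* By continuity we may assume that the whole trace $\Sigma$ avoids $Z\cup\mathcal T$. Choose a compact neighborhood $K\subset\mathcal R\setminus\mathcal T$ of $\Sigma$, and define the locally Lipschitz functions
$$u^k(y)=\max_{z\in K}\{u(z)-\tfrac k2|z-y|^2\}.$$
For $y\in\Sigma$, every maximizer $z$ satisfies $\frac k2|z-y|^2\le u(z)-u(y)$. As $k\to\infty$, it follows first that $|z-y|\to0$, and then that $k|z-y|^2\to0$ and $u^k(y)\to u(y)$, all uniformly on $\Sigma$.

For large $k$ the point $z$ is interior to $K$, so $p=k(z-y)\in D^+u(z)$ and $H(z,p)\le0$. Since $\Sigma$ is compact and consists of regular points, there are numbers $\eta_k\to0$ with $H(y,p)\le\eta_k$ for all these $y$ and $p$.

For $y=\phi(t)$, the function $t'\mapsto u(z)-\frac k2|z-\phi(t')|^2$ touches $u^k\circ\phi$ from below at $t$. So for almost every $t$,
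$$(u^k\circ\phi)'(t)=p\cdot f(\phi(t),\alpha(t))\ge-\ell(\phi(t),\alpha(t))-\eta_k .$$
Integrate and let $k\to\infty$. ∎

**Lemma 3.7.** *Let $u\in\mathcal U$ and $\phi\in\operatorname{Traj}(x)$, and let the gauge $h$ be a modulus of continuity for $u$ on $\operatorname{Trace}\phi$. Then*
$$u(x)\le J(\phi)+\mathcal H^h_\infty(Z\cap\operatorname{Trace}\phi).$$

*Proof.* Since $h$ is continuous and $Z\cap\operatorname{Trace}\phi$ is compact, the content can be computed with finite covers by compact sets. Fix such a cover $E_1,\dots,E_n$, and put $t_0=0$.

Suppose $t_j$ has been defined. If $\phi$ avoids $Z$ on $(t_j,\tau(\phi)]$, stop. Otherwise let $s_{j+1}\ge t_j$ be the first time at which $\phi$ lies in a set $E_i$ not yet selected. Select such a set, and let $t_{j+1}$ be the last time at which $\phi$ lies in it. The sets selected earlier are not visited after $t_j$. Hence $s_{j+1}$ exists, and $\phi$ avoids $Z$ on $(t_j,s_{j+1})$.

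The procedure stops after at most $n$ steps. Apply Lemma 3.6 on each $[t_j,s_{j+1}]$ and on the final interval. On $[s_j,t_j]$, use $u(\phi(s_j))-u(\phi(t_j))\le h(\operatorname{diam}E_i)$ for the selected set. Summation gives $u(x)\le J(\phi)+\sum_ih(\operatorname{diam}E_i)$. ∎

## 4. Proofs of Theorems 2.5 and 2.6

*Proof of Theorem 2.5.* The zero function belongs to $\mathcal U$, and $\hat0=v$. So the first assertion follows from Lemmas 3.4 and 3.5. In particular $\mathcal S\subseteq\mathcal U$, and Lemma 3.5 shows that $\mathcal S$ and $\mathcal U$ have the same pointwise supremum.

*Step 1: $V_\omega\in\mathcal U$ for every gauge $\omega$.* The function $V_\omega$ is nonnegative and vanishes on $\mathcal T$. It is finite, because the controller can jump to $\mathcal T$. An initial jump gives
$$V_\omega(y)\le\omega(|z-y|)+V_\omega(z)\qquad(y,z\in\mathcal R),$$
so $V_\omega$ is continuous.

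Let $x\in\mathcal R\setminus\mathcal T$ and $a\in A$. For small $t$ the run $(a,t)$ is allowed at $x$. Following it by a nearly optimal strategy from each possible outcome gives
$$V_\omega(x)\le\sup_\phi\{J(\phi,t)+V_\omega(\phi(t))\},$$
where $\phi$ ranges over the solutions from $x$ with control $a$. Uniformly over these solutions, $\phi(t)=x+tf(x,a)+o(t)$ and $J(\phi,t)=t\ell(x,a)+o(t)$. Thus $\ell(x,a)+p\cdot f(x,a)\ge0$ for all $p\in D^+V_\omega(x)$, as required.

*Step 2: $u\le V$ for every $u\in\mathcal U$.* Fix $x\in\mathcal R$, and take $K$ and $\omega_0$ from Lemma 3.2 with $M=u(x)+1$. Choose a gauge $\omega\ge\omega_0$ that is a modulus of continuity for $u$ on $K$. Suppose $V_\omega(x)<u(x)$, and take a strategy all of whose plays from $x$ cost less than $u(x)$.

Let the opponent answer each run with a solution supplied by the second part of Lemma 3.3, where $\Omega$ contains the compact set in the definition of that run. The resulting play has finite cost, so it is a chain, and it lies in $K$ by Lemma 3.2. During each run and each jump, $u$ decreases by at most the cost of the move. Since $u=0$ at the end, the play costs at least $u(x)$. This contradiction shows that $u(x)\le V_\omega(x)$.

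Steps 1 and 2 prove the formula in the second assertion.

*Step 3: intermediate values.* Let $v(x)<\beta<V(x)$, and choose $u\in\mathcal U$ with $u(x)>\beta$. For $k\ge0$, the function $u_k=\max\{u-k,0\}$ is a maximum of two subsolutions, and so belongs to $\mathcal U$. The map $k\mapsto\hat u_k(x)$ is $1$-Lipschitz and exceeds $\beta$ at $k=0$. It tends to $v(x)$ as $k\to\infty$, because $u_k$ eventually vanishes on the trace of any fixed member of $\operatorname{Traj}(x)$. It therefore takes the value $\beta$, and $\hat u_k\in\mathcal S$.

This completes the second assertion. The third follows, since robustness means $V\le v$. ∎

*Proof of Theorem 2.6.* Assume gauge transience, and let $u\in\mathcal U$ and $x\in\mathcal R\setminus\mathcal T$. By Lemma 3.2, the members of $\operatorname{Traj}(x)$ of cost at most $v(x)+1$ lie in one compact set $K\subset\mathcal R$. Let $h$ be a gauge that is a modulus of continuity for $u$ on $K$. Definition 2.4 and Lemma 3.7 give $u(x)\le v(x)+2\varepsilon$ for all $\varepsilon\in(0,1)$. Hence $\mathcal S=\{v\}$ by Theorem 2.5.

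Conversely, assume that $f=0$ on $Z\times A$ and that $\mathcal S=\{v\}$. Fix $x\in\mathcal R\setminus\mathcal T$, a gauge $h$ and $\varepsilon\in(0,1)$. Put $M=v(x)+1$. Take $K,\omega_0$ from Lemma 3.2 and $r_0,\sigma$ from (LC). Choose $k$ with $M/k\le\min\{\varepsilon/2,\sigma(r_0)\}$, and set
$$\omega=\omega_0+k(\sigma+h\circ\sigma).$$
By Theorem 2.5, some strategy guarantees an $\omega$-cost of at most $v(x)+\varepsilon/2$.

Let the opponent answer each run with a solution that remains at rest from the moment it first meets $Z$, if it does so. This is possible because $f$ vanishes on $Z\times A$. The play is a chain in $K$, and the trace of each of its runs contains at most one point of $Z$. Its jump lengths satisfy
$$\sum_i\big[\sigma(r_i)+h(\sigma(r_i))\big]\le M/k .$$
In particular $r_i\le r_0$. Replace each jump by a trajectory from (LC), and stop the resulting trajectory when it first meets $\mathcal T$. Its cost is at most $v(x)+\varepsilon$. Its intersection with $Z$ is covered by finitely many points and by the inserted arcs, so it has content at most $\sum_ih(\sigma(r_i))\le\varepsilon$. ∎

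## 5. Degenerate eikonal equations and the Reflected Brachystochrone Problem

Let $c:\mathbb R^N\to[0,\infty)$ be continuous. We say that $f$ is *of type $c$* if for each compact $K$ there is a $\kappa\ge1$ such that
$$\{\xi:|\xi|\le c(x)/\kappa\}\subseteq f(x,A)\subseteq\{\xi:|\xi|\le\kappa c(x)\}\qquad(x\in K).$$
Then $Z\subseteq\{c=0\}$ by (R2). We give a condition on $c$ alone that ensures uniqueness.

**Definition 5.1.** Let $0\le d\le N$, and let $B'\subseteq\mathbb R^d$ and $B''\subseteq\mathbb R^{N-d}$ be open balls centered at the origin. A *chart for $c$* is a bi-Lipschitz homeomorphism $\Psi$ of $B'\times B''$ onto an open subset of $\mathbb R^N$ such that, for some constant $C$,
$$c(\Psi(x',x''))\le C\,c(\Psi(y',x''))\qquad(x',y'\in B',\ x''\in B'').\tag{5.1}$$
Its *axis* is $\Psi(B'\times\{0\})$. We call $c$ *tame* if $\{c=0\}$ is covered by countably many axes.

Every continuous subanalytic function $c\ge0$ is tame, by Proposition 7.1. This includes all continuous semialgebraic speeds.

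**Theorem 5.2.** *Assume (A1)–(A3). If $f$ is of type $c$ and $c$ is tame, in particular if $c$ is subanalytic, then $\mathcal S=\{v\}$.*

For an open set $U$, let $\operatorname{Lip}_c(U)$ consist of the functions $u\in C(U)$ that are locally Lipschitz on $U\cap\{c>0\}$ and for which $c|Du|$ is essentially bounded on $K\cap\{c>0\}$ for every compact $K\subset U$. The next lemma excludes a Cantor part of $u$ along trajectories.

**Lemma 5.3.** *Let $c$ be tame. Let $\gamma:(0,\tau)\to\mathbb R^N$ be Lipschitz, with $c(\gamma)>0$ and $|\dot\gamma|\le C_1c(\gamma)$ almost everywhere. Then $u\circ\gamma$ is locally Lipschitz on $\gamma^{-1}(U)$ for every open $U$ and every $u\in\operatorname{Lip}_c(U)$.*

*Proof.* Suppose that $c|Du|\le L$ a.e. on $U\cap\{c>0\}$. If $c(y)>0$, the Lipschitz constant of $u$ on balls shrinking to $y\in U$ is at most $L/c(y)+o(1)$. Hence
$$|(u\circ\gamma)'|\le C_1L\quad\text{a.e. on }\gamma^{-1}(U).\tag{5.2}$$

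Call a time $t$ *good* if $u\circ\gamma$ is Lipschitz near $t$ for every open $U\ni\gamma(t)$ and every $u\in\operatorname{Lip}_c(U)$. Let $S$ be the closure in $(0,\tau)$ of the set of times that are not good. Then $c\circ\gamma=0$ on $S$.

Suppose $S\ne\emptyset$. Each axis is a countable union of compact sets. By Baire's theorem, there is an open interval $I$ meeting $S$ such that $\gamma(I\cap S)$ lies in the axis of one chart $\Psi$. After shrinking $I$, we may assume that $\gamma(I)$ lies in the image of $\Psi$. The hypotheses on $\gamma$ and the classes $\operatorname{Lip}_c$ are preserved by bi-Lipschitz changes of variables, up to constants. So we may take $\Psi$ to be the identity.

We show that every $t_0\in I$ is good, which contradicts $I\cap S\neq\emptyset$. Let $u\in\operatorname{Lip}_c(U)$ with $\gamma(t_0)\in U$. Choose an open ball $U_1$ about $\gamma(t_0)$ whose concentric double has closure in $U\cap(B'\times B'')$, and let $L$ bound $c|Du|$ on the double. Choose a compact interval $I_1\subset I$, with $t_0$ in its interior, such that $\gamma(I_1)\subset U_1$. Mollify $u$ in the first group of variables only:
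$$u_\varepsilon(x',x'')=\int_{\mathbb R^d}u(x'-s,x'')\,\varrho_\varepsilon(s)\,ds .$$
If $d=0$, take $u_\varepsilon=u$. By (5.1), for small $\varepsilon$ we have $u_\varepsilon\in\operatorname{Lip}_c(U_1)$ and $c|Du_\varepsilon|\le CL$.

All times in $I_1\setminus S$ are good. By (5.2), $u_\varepsilon\circ\gamma$ is therefore $CC_1L$-Lipschitz on the closure of each component of $I_1\setminus S$. It is also Lipschitz on $I_1\cap S$, with a constant depending on $\varepsilon$, because $\gamma$ maps this set into the axis and $u_\varepsilon(\cdot,0)$ is Lipschitz. Splitting any subinterval at its first and last points in $S$, we see that $u_\varepsilon\circ\gamma$ is Lipschitz on $I_1$.

Now (5.2) bounds its Lipschitz constant by $CC_1L$, independently of $\varepsilon$. Letting $\varepsilon\to0$ shows that $t_0$ is good. ∎

*Proof of Theorem 5.2.* Let $u\in\mathcal U$. For $y\in\mathcal R\setminus\mathcal T$ and $p\in D^+u(y)$, the subsolution inequality gives $c(y)|p|\le\kappa\max_a\ell(y,a)$, with $\kappa$ locally uniform. A continuous function with locally bounded superdifferentials is locally Lipschitz (cf. [1, Chap. II]). Hence $u\in\operatorname{Lip}_c(\mathcal R\setminus\mathcal T)$.

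Let $\phi\in\operatorname{Traj}(x)$ be optimal, and let $E=\{t:c(\phi(t))=0\}$. The velocity vanishes a.e. on $E$. Passing to the new time $s(t)=|[0,t]\setminus E|$ therefore gives a trajectory with the same endpoints and cost $J(\phi)-\int_E\ell$. Since $\ell>0$, the set $E$ is null.

By Lemma 5.3, the function $t\mapsto J(\phi,t)+u(\phi(t))$ is locally Lipschitz on $(0,\tau(\phi))$. By Lemma 3.6, it is nondecreasing on each component of $(0,\tau(\phi))\setminus E$. Its derivative is thus nonnegative a.e., and $u(x)\le J(\phi)=v(x)$. Apply Theorem 2.5. ∎

Now take $f(x,a)=c(x)a$ with $|a|\le1$, and $\ell\equiv1$. The HJBE becomes
$$c(x)|Dw(x)|-1=0.\tag{5.3}$$
A rectifiable path on which $\int ds/c$ is finite can be traversed in that time.

**Corollary 5.4.** *Let $\mathcal T$ be closed and nonempty. In each of the following cases, $v$ is the only continuous function on $\mathbb R^N$ that is bounded below, vanishes on $\mathcal T$, and solves (5.3) on $\mathbb R^N\setminus\mathcal T$.*

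1. *The speed $c\ge0$ is continuous, subanalytic and of at most linear growth, and $T(y,z)\to0$ as $(y,z)\to(x,x)$ for every $x$.*
2. *$c=|P|^\delta$, where $P$ is a real polynomial of degree $n\ge1$ and $0<\delta<1/n$.*
3. *$c(x)=c_0(x_N)$, where $c_0\ge0$ is continuous and of at most linear growth, $1/c_0$ is locally integrable, and $\{c_0=0\}$ is countable.*

*In the third case, if $\mathcal T$ is a point, countability is also necessary.*

*Proof.* If the condition on $T$ in the first case holds, then any two points are joined by a trajectory, since $\mathbb R^N$ is connected. So $\mathcal R=\mathbb R^N$ and (A3) holds. Conditions (A1) and (A2) are clear in all three cases. The first case now follows from Theorem 5.2.

In the second case, charts for $|P|$ are charts for $c$, so $c$ is tame. Choose a basis of unit vectors at which the top homogeneous part of $P$ does not vanish. On any line parallel to one of them, $P$ is a fixed nonzero constant times $\prod_{j=1}^n(t-t_j)$, with $t_j\in\mathbb C$. By Hölder's inequality, the integral of $|P|^{-\delta}$ over a segment of length $r$ on such a line is at most $Cr^{1-n\delta}$. Hence $T(y,z)\le C|y-z|^{1-n\delta}$, and Theorem 5.2 applies.

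In the third case, translations provide the charts. To join two points near $x$ in a short time, move vertically to a fixed level near $x_N$ at which $c_0>0$, then horizontally, and then vertically again. So Theorem 5.2 applies once more.

If instead the closed set $\{c_0=0\}$ is uncountable, it carries a nonatomic probability measure, with a continuous distribution function $F_0$. Let $\mathcal T=\{z\}$. For every $k>0$, the function $k|F_0(x_N)-F_0(z_N)|$ is locally constant where $c>0$, and so belongs to $\mathcal U$. Thus $V=+\infty$ somewhere, and Theorem 2.5 gives nonuniqueness. ∎

The RBP is the case $N=2$, $P(x,y)=y$, $\delta=1/2$, so we recover [11, Cor. 5.1]. The next example shows that no condition on the zero set of $c$ that admits a straight line can replace tameness.

**Example 5.5.** Let $\mathcal C$ and $F$ be as in the introduction. Take $N=2$, $\mathcal T=\{0\}$, any $\varepsilon>0$, and
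$$c(x,y)=|y|^{1/2}+\varepsilon b(x,y),\qquad b=\min\big\{1,\ |y|,\ (\operatorname{dist}(x,\mathcal C)-|y|)^+\big\}^{1/4}.$$
This speed is within $\varepsilon$ of the RBP speed and has the same zero set. Conditions (A1)–(A3) hold, since $|y|^{1/2}\le c\le|y|^{1/2}+\varepsilon$. We claim that $\mathcal S$ contains a continuum of solutions.

Put $u(x,y)=\frac12\int_{-1}^1F(x+sy)\,ds$. For $y\ne0$,
$$u_x=\frac{F(x+y)-F(x-y)}{2y},\qquad u_y=\frac{F(x+y)+F(x-y)-2u}{2y}.$$
Since $F$ is $\frac12$-Hölder on $\mathbb R$, we have $|Du|\le C_2|y|^{-1/2}$. Where $b>0$, the function $F$ is constant near $[x-|y|,x+|y|]$, so $Du=0$. Consequently $u/C_2\in\mathcal U$.

On the graph $y=\frac12\operatorname{dist}(x,\mathcal C)$, $0\le x\le1$, we have $b=y^{1/4}$. Traveling along this graph gives
$$v(3^{-n},0)\le\frac C\varepsilon\int_0^{3^{-n}}\operatorname{dist}(x,\mathcal C)^{-1/4}dx=\frac C\varepsilon\,3^{-3n/4}\int_0^1\operatorname{dist}(x,\mathcal C)^{-1/4}dx .$$
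The last integral is a constant multiple of $\sum_j2^j3^{-3j/4}$, which converges because $3^{3/4}>2$. For the same reason, $u(3^{-n},0)/C_2=2^{-n}/C_2$ exceeds $v(3^{-n},0)$ for large $n$. Theorem 2.5 proves the claim.

## 6. Two complements to the main results

### 6.1. Problems with sliding along the singular set

When $f$ does not vanish on $Z$, the game in Theorem 2.5 carries information that transience does not.

**Example 6.1.** Let $N=2$, let $A$ be the closed unit disk, and take
$$\ell\equiv1,\qquad\mathcal T=(-\infty,0]\times\{0\},\qquad f(x,y,a,b)=\big(a,\ \operatorname{sgn}(y)|y|^{1/2}(b-\lambda a)\big),$$
where $\lambda\in\mathbb R$. We show that $\mathcal S=\{v\}$ if and only if $\lambda\le0$, although gauge transience fails for every $\lambda\ne0$.

Conditions (A1) and (A2) are clear. Horizontal motions ($b=\lambda a$) and vertical motions ($a=0$) give (A3) with $\mathcal R=\mathbb R^2$. Also $v(x,0)=x$ for $x>0$. The singular set is the $x$-axis: use (R1) off the axis, and on it use Definition 2.3 with $z_n=(x,0)$, $y_n=(x,1/n)$ and $p_n=(0,-n^{3/4})$. Put $m=\sqrt{1+\lambda^2}$.

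*Transience fails for $\lambda\neq0$.* Let $\phi\in\operatorname{Traj}((1,0))$ have duration at most $1+\varepsilon$, and let $t_*$ be the time it spends off the axis. Off the axis, $(2|y|^{1/2})'=b-\lambda a$. So $\int b=\lambda\int a$ on each excursion, and its horizontal displacement is at most its duration divided by $m$. Hence $(1-1/m)t_*\le\varepsilon$. The projection of the trace onto the axis covers $[0,1]$, and the excursions project onto a set of measure at most $t_*$. For $h(r)=r$, the content of $Z\cap\operatorname{Trace}\phi$ is thus at least $1-t_*$, which tends to $1$ as $\varepsilon\to0$.

*Uniqueness holds for $\lambda\le0$.* Under the control $(-1,0)$, the quantity $|y|$ cannot increase. So the only solution from $(x_0,0)$, $x_0>0$, slides along the axis. A run of duration close to $x_0$, followed by a jump to the origin, shows that $V(x_0,0)\le x_0$. Thus $V=v$ on the axis. Now let $u\in\mathcal U$, and apply Lemma 3.6 to an optimal trajectory up to its first contact with the axis. Since $u\le V=v$ at the contact point, we get $u\le v$ at the initial point. Hence $\mathcal S=\{v\}$.

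*Uniqueness fails for $\lambda>0$.* Put
$$u(x,y)=\max\{0,\ mx+2\lambda|y|^{1/2}/m\}.$$
Off the axis, the derivative of the second entry along $f$ is $(a+\lambda b)/m\ge-1$, so $u$ is a subsolution there. On the positive half axis, $D^+u$ is empty. Thus $u\in\mathcal U$, while $u(x,0)=mx>v(x,0)$ for $x>0$.

It follows that the converse in Theorem 2.6 needs a hypothesis on $f$ along $Z$, and that Theorem 5.2 does not extend to all semialgebraic dynamics.

### 6.2. Problems with vanishing Lagrangians

We now drop (A2), so that $\ell$ may vanish and $f$ may have any growth. A *toll* is a continuous function $\rho:\mathcal R\times\mathcal R\to[0,\infty)$ that vanishes on the diagonal. In this subsection, a jump from $y$ to $z$ costs $\rho(y,z)$, and $V$ and robustness are defined using all tolls in place of gauges.

**Theorem 6.2.** *Assume (A1) and the condition (NT) from the proof of Lemma 3.4. Assume also that $\mathcal R$ is open and that $v$ is continuous at each point of $\mathcal T$.*

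1. *Every $w\in\mathcal S$ satisfies $v\le w\le V$. Moreover, $w(x)=v(x)$ if $v(x)$ is the infimum of the costs of those $\phi\in\operatorname{Traj}(x)$ for which $Z\cap\operatorname{Trace}\phi$ is countable.*
2. *If in addition (A3) holds and $v$ tends to $+\infty$ at $\partial\mathcal R$, then all three conclusions of Theorem 2.5 hold.*

*Proof.* Lemmas 3.3, 3.6 and 3.7 use neither (A2) nor controllability. The proof of Lemma 3.4 needs only Lemma 3.3, (NT) and the continuity of $v$ at $\mathcal T$. So $w\ge v$, and $\mathcal S\subseteq\mathcal U$.

Step 1 of Section 4 applies to tolls without change. In Step 2, choose $\rho(y,z)=|u(y)-u(z)|$. Then $u$ decreases by at most the cost of every jump, so Lemma 3.2 is not needed. Hence $V=\sup_{u\in\mathcal U}u$. Together with Lemma 3.7, this proves the first assertion.

Lemma 3.5 and Step 3 use only (LC) and the behavior of $v$ at $\partial\mathcal R$. This proves the second assertion. ∎

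When $\mathcal R=\mathbb R^N$, the first assertion, applied to relaxed controls, contains [12, Th. 1]. In that theorem $f$ is Lipschitz, so $Z=\emptyset$, and small time controllability to the target makes $v$ continuous at $\mathcal T$. It is also assumed there that trajectories of finite cost are bounded and that every arc starting outside $\mathcal T$ has positive cost. These assumptions imply (NT). Otherwise, time shifts of a trapped trajectory would converge, along a subsequence, to an arc of zero cost outside $\mathcal T$.

## 7. Appendix

**Proposition 7.1.** *Every continuous subanalytic function $c:\mathbb R^N\to[0,\infty)$ is tame.*

This is a local triviality statement of the kind studied under the name of bi-Lipschitz contact equivalence (cf. [5]). We derive it from the existence of Lipschitz stratifications in the sense of Mostowski, in the following form (Parusiński [17]; see also [15]).

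*Let $X_1,X_2\subset\mathbb R^n$ be compact subanalytic sets, and let $X=X_1\cup X_2$. There are closed sets $X=X^n\supseteq\dots\supseteq X^0\supseteq X^{-1}=\emptyset$ with the following properties. Each $X^j\setminus X^{j-1}$ is empty or a $C^2$ submanifold of dimension $j$, whose finitely many components are called strata. Both $X_1$ and $X_2$ are unions of strata. Every Lipschitz vector field on $X^j$ tangent to the strata extends to a Lipschitz vector field on $X$ tangent to the strata.*

*Proof of Proposition 7.1.* It suffices to cover the zeros of $c$ in the interior of a closed ball $B$. Identify $\mathbb R^N$ with $\mathbb R^N\times\{0\}\subset\mathbb R^{N+1}$. By the Łojasiewicz inequality (cf. [4, Sect. 6]), $c$ is $\theta$-Hölder on $B$ for some $\theta>0$. Fix an integer $k>1/\theta$, and let $\Gamma$ be the graph of $c^k$ over $B$. For $y\in B$ with $c(y)$ small,
$$2^{-k}c(y)^k\le\operatorname{dist}(y,\Gamma)\le c(y)^k.\tag{7.1}$$
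The upper bound is clear. For the lower bound, note that each $z\in B$ satisfies either $|z-y|\ge c(y)^k$ or $c(z)\ge c(y)-Cc(y)^{k\theta}\ge c(y)/2$.

Apply the quoted theorem to $X_1=B$ and $X_2=\Gamma$. Consider a zero of $c$ in the interior of $B$, and let $M\subseteq B\cap\Gamma$ be its stratum, of dimension $d$. After a rigid motion of $\mathbb R^N$, this zero is the origin and $T_0M=\mathbb R^d\times\{0\}$. We construct a chart whose axis contains a neighborhood of $0$ in $M$. This suffices, since each stratum is second countable. If $d=0$, the identity is such a chart, so assume $d\ge1$.

Let $\pi$ be the projection onto the first $d$ coordinates. Near $0$, $M$ is a graph over $\mathbb R^d$. Lift the coordinate fields $e_1,\dots,e_d$ to this graph, cut them off, and extend them by zero to $X^d$. Extend them next to Lipschitz fields on $X$ tangent to the strata, and then to bounded Lipschitz fields on $\mathbb R^{N+1}$. Their projections form a basis of $\mathbb R^d$ near $0$. Taking linear combinations with Lipschitz coefficients, we obtain bounded Lipschitz fields $\xi_1,\dots,\xi_d$, tangent to the strata, with $\pi\xi_i=e_i$ near $0$.

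The flows of these fields preserve every stratum. Indeed, by tangency and uniqueness, an integral curve through a point of $X^j\setminus X^{j-1}$ stays locally in that manifold. By induction on $j$ and uniqueness, it cannot reach the invariant closed set $X^{j-1}$ in finite time.

For $x'\in\mathbb R^d$ with $|x'|\le1$, set
$$\Theta_{x'}=\exp(x'_1\xi_1)\circ\dots\circ\exp(x'_d\xi_d).$$
These homeomorphisms of $\mathbb R^{N+1}$ preserve $B$, $\Gamma$ and $M$. Both $\Theta_{x'}(y)$ and $\Theta_{x'}^{-1}(y)$ are Lipschitz in $(x',y)$, and $\pi\Theta_{x'}(y)=\pi y+x'$ for small $x'$ and $y$.

On a product of small balls in $\mathbb R^d\times\mathbb R^{N-d}$, define $\Psi(x',x'')=\Theta_{x'}(0,x'')\in B$. This map is Lipschitz. From $y=\Psi(x',x'')$ we recover $x'=\pi y$ and $(0,x'')=\Theta_{\pi y}^{-1}(y)$, so it is bi-Lipschitz. Its image is open in $\mathbb R^N$ by invariance of domain. Since $\Psi(x',0)$ is the point of $M$ above $x'$, the axis is a neighborhood of $0$ in $M$.

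Finally, the maps $\Theta_{x'}$ are uniformly bi-Lipschitz and preserve $\Gamma$. So $\operatorname{dist}(\Psi(x',x''),\Gamma)$ is comparable to $\operatorname{dist}((0,x''),\Gamma)$, uniformly in $x'$ and $x''$. By (7.1), this gives (5.1). ∎

## References

[1] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser (1997).

[2] G. Barles, A. Briani and E. Chasseigne, A Bellman approach for two-domains optimal control problems in $\mathbb R^N$. *ESAIM: COCV* **19** (2013) 710–739.

[3] E.N. Barron and H. Ishii, The Bellman equation for minimizing the maximum cost. *Nonlinear Anal.* **13** (1989) 1067–1090.

[4] E. Bierstone and P. Milman, Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67** (1988) 5–42.

[5] L. Birbrair, J. Costa, A. Fernandes and M. Ruas, $\mathcal K$-bi-Lipschitz equivalence of real function-germs. *Proc. Amer. Math. Soc.* **135** (2007) 1089–1095.

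[6] L. Cesari, *Optimization: Theory and Applications*. Springer (1983).

[7] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern and P.R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer (1998).

[8] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** (1992) 1–67.

[9] G. Leobacher and A. Steinicke, Exception sets of intrinsic and piecewise Lipschitz functions. arXiv:2105.12004.

[10] Q. Liu, N. Shanmugalingam and X. Zhou, Discontinuous eikonal equations in metric measure spaces. arXiv:2308.06872.

[11] M. Malisoff, Viscosity solutions of the Bellman equation for exit time optimal control problems with non-Lipschitz dynamics. *ESAIM: COCV* **6** (2001) 415–441.

[12] M. Malisoff, Bounded-from-below solutions of the Hamilton–Jacobi equation for optimal control problems with exit times: vanishing Lagrangians, eikonal equations, and shape-from-shading. *NoDEA* **11** (2004) 95–122; arXiv:math/0311269.

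[13] A. Misztela, On nonuniqueness of solutions of Hamilton–Jacobi–Bellman equations. arXiv:1505.06567.

[14] M. Motta and C. Sartori, The value function of an asymptotic exit-time optimal control problem. arXiv:1312.7443.

[15] N. Nguyen and G. Valette, Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér.* **49** (2016) 399–421.

[16] D. Ntalampekos, CNED sets and Sobolev removability. arXiv:2612.05424.

[17] A. Parusiński, Lipschitz stratification of subanalytic sets. *Ann. Sci. Éc. Norm. Supér.* **27** (1994) 661–696.

[18] P. Soravia, Optimality principles and representation formulas for viscosity solutions of Hamilton–Jacobi equations. I. *Adv. Differential Equations* **4** (1999) 275–296.

[19] P.R. Wolenski and Y. Zhuang, Proximal analysis and the minimal time function. *SIAM J. Control Optim.* **36** (1998) 1048–1072.
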